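# Second-Order Conditions without a Gap for State Constrained Control Problems with Arbitrary Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order necessary condition for strong local minimum is proved for optimal control problems with endpoint equalities, an arbitrary control set, and a pure state constraint given by a closed convex set with nonempty interior. The data must have second-order expansions in the state, but need only be continuous in the control. The extra term in the condition is the conjugate of the second-order defect of approximate Pontryagin multipliers. It improves on the term of Páles and Zeidan, and it is exact: the strict form of the condition is equivalent to quadratic growth of the violation function in an $L^1$-type distance. For normal problems, the condition also gives the best growth constant of the cost. Nothing is assumed about the structure of the optimal control, the contact set, or the order of the constraint.

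**Key words:** Envelope term, No-gap second-order conditions, Quadratic growth, Set-valued constraints, Strong local minimum, Time transformation

## 1. Introduction

This paper is concerned with the problem

$$(\mathcal P)\qquad \text{Minimize }\ \ell(x(0),x(1))\ \text{ subject to}$$

$$\dot x(t)=f(t,x(t),u(t))\quad\text{for a.e. }t\in[0,1],\tag{1.1}$$

$$b(x(0),x(1))=0,\tag{1.2}$$

$$k(t,x(t))\in S\quad\text{for }t\in[0,1],\tag{1.3}$$

$$u(t)\in U\quad\text{for a.e. }t\in[0,1].\tag{1.4}$$

Here $x$ is an absolutely continuous arc in $\mathbb R^n$, $u$ is measurable, $b$ has values in $\mathbb R^r$, and $S\subset\mathbb R^\kappa$ is closed and convex. No condition is placed on $U\subset\mathbb R^m$. Pairs obeying (1.1) and (1.4) are called *processes*. Those that also obey (1.2) and (1.3) are *admissible*.

Páles and Zeidan [15, Theorem 3.1] studied strong local minima of $(\mathcal P)$ through the time transformation of Dubovitskii and Milyutin [7]. To each critical variation of the time and of the initial state, they attached a Pontryagin multiplier satisfying a second-order inequality. That inequality has an extra term of the envelope type found by Kawasaki [12]. Variations of the control, for $f$ differentiable in $u$, are treated by Bonnans, Dupuis and Pfeiffer [2], Frankowska and Osmolovskii [8], and Ioffe [11]. These necessary conditions rest on variations that have a second-order expansion in a parameter.

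Matching sufficient conditions are known under structural hypotheses. They cover finitely many smooth state inequalities, under a Legendre condition and restrictions on the contact set [3, 4]. In the absence of pure state constraints, they cover broken and piecewise regular extremals [1, 14].

Our purpose is to find the extra term that leaves no gap, without such hypotheses. For data with second-order expansions in $x$, we prove the following.

* If $S$ has interior points, the new inequality is necessary for strong local minimum. No normality is required, and no second-order tangency is asked of the direction (Theorem 3.1).
* Its strict form is equivalent to quadratic growth of the violation function in an $L^1$-type distance $\Delta$, even when $S$ has no interior. For smooth data and bounded $U$, the growth holds on a full strong neighbourhood (Theorem 3.2).
* For normal problems with $\operatorname{int}S\ne\emptyset$, it yields the exact growth constant of the cost (Theorem 3.3).

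For twice continuously differentiable data and a bounded optimal control, Theorem 3.1 implies the theorem of [15]. It is strictly stronger. In a polynomial example, optimality is lost when a parameter passes $1/6$, and our condition detects this value. The condition of [15] holds up to $1/4$, and in that range no admissible family with a second-order expansion lowers the cost at second order.

The results have three limitations. The new term is a limit of convex problems built from first-order data, rather than a pointwise integral; the same example shows that no term built from the state constraint alone can be exact. Quadratic growth in $\Delta$ fails along singular arcs, so there we obtain a necessary condition but no sufficient one. Finally, we need no differentiability in $t$, but we do need expansions in all directions of $x$, whereas [15] needs second derivatives along one direction only. Remark 4.1 shows that such directional derivatives would not suffice here.

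Several ideas come from earlier work. Penot [16] and Gfrerer [10] obtained no-gap conditions in abstract optimization by treating the constraint set together with the linearized constraint map. Another abstract curvature functional is due to Christof and Wachsmuth [6]. The violation function comes from Levitin, Milyutin and Osmolovskii [13], graph completions from Bressan and Rampazzo [5], and the use of chattering with a fixed point argument from Gamkrelidze [9]. Conjugation of second-order difference quotients is modelled on [17, Chapter 13]. The contribution here is the dual formula for the extra term, and the proof that it is exact for $(\mathcal P)$ once directions and multipliers are placed on a stretched time axis.

Section 2 collects notation and two elementary lemmas. Section 3 contains the theorems and their proofs. Section 4 gives the comparison with [15] and the examples.

## 2. Notations and Terminology

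A map $\varphi$ between Euclidean spaces has a *second-order expansion* at $\hat z$ if

$$\varphi(\hat z+y)=\hat\varphi+\hat\varphi'y+\tfrac12\hat\varphi''(y)+o(|y|^2),$$

where $\hat\varphi'$ is linear, and $\hat\varphi''$ is continuous and positively homogeneous of degree two.

The support function, tangent cone and normal cone of $S$ are written $\delta^*(\cdot|S)$, $T(\cdot|S)$ and $N(\cdot|S)$. The set of continuous functions from $[0,1]$ to $S$ is $\mathrm{sel}_C(S)$. For $z\in\mathrm{sel}_C(S)$ and an $\mathbb R^\kappa$-valued measure $\mu$ with $\mu':=d\mu/d|\mu|$, put

$$\Gamma(\mu|z):=\int_{[0,1]}\big[\delta^*(\mu'|S)-\mu'\cdot z\big]\,d|\mu|=\sup_{\tilde z\in\mathrm{sel}_C(S)}\int_{[0,1]}(\tilde z-z)\cdot d\mu.\tag{2.1}$$

To see the equality, choose at each $t$ the best of $z(t)$ and finitely many points of a dense sequence in $S$. Approximate this selection in $L^1(|\mu|)$ by continuous functions, project onto $S$, and use monotone convergence.

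Thus $\Gamma(\mu|z)\ge0$, with equality exactly when $\mu'(t)\in N(z(t)|S)$ for $|\mu|$-a.e. $t$. If $S$ contains the closed ball with centre $z_0$ and radius $r_0>0$, then

$$\Gamma(\mu|z)=0\quad\Longrightarrow\quad r_0\|\mu\|\le\int_{[0,1]}(z-z_0)\cdot d\mu.\tag{2.2}$$

A *scale* is a sequence $(\varepsilon_j,t_j)$, where $0<\varepsilon_j\to0$ and the $t_j$ are increasing homeomorphisms of $[0,1]$ converging uniformly to a Lipschitz function $\hat t$. The scale is *trivial* if every $t_j$ is the identity. In general $\hat t$ may be constant on intervals. These intervals resolve the jumps of a direction.

LEMMA 2.1. *Let $W_j$ and $P_j$ be continuous functions on $[0,1]$ converging uniformly to $W$ and $P$, and let the $W_j$ have uniformly bounded variation. Then $\int_0^\tau P_j\,dW_j\to\int_0^\tau P\,dW$ uniformly in $\tau$.*

*Proof.* The claim is clear if $P_j$ and $P$ are replaced by one step function. By the bound on the variations, this replacement causes an error proportional to the uniform error of approximation. □

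The next statement is a form of the chattering lemma of [9].

LEMMA 2.2. *Let $\varphi_1,\dots,\varphi_p$ be integrable vector functions and let $\eta>0$. To each $\theta$ in the standard simplex of $\mathbb R^p$ one can assign a measurable partition $I_1(\theta),\dots,I_p(\theta)$ of $[0,1]$ such that $\theta\mapsto\chi_{I_i(\theta)}$ is continuous in $L^1$ and*

$$\Big|\int_0^t\sum_i(\chi_{I_i(\theta)}-\theta_i)\varphi_i\,ds\Big|<\eta\qquad\text{for all }t\text{ and }\theta.$$

*Proof.* Divide $[0,1]$ into $l$ equal intervals, and divide each of them into consecutive parts proportional to $\theta_1,\dots,\theta_p$. For continuous $\varphi_i$, the integral tends to zero as $l\to\infty$, uniformly in $(t,\theta)$. The general case follows by density in $L^1$. □

## 3. Main Results

Fix an admissible process $(\hat x,\hat u)$. Only arcs in a tube $|x-\hat x(t)|\le\delta_0$ are considered, and a hat on a datum means evaluation along $(\hat x,\hat u)$. Put

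$$g(t,y,u):=f(t,\hat x(t)+y,u)-f(t,\hat x(t)+y,\hat u(t))\qquad(|y|\le\delta_0).$$

We call $(\hat x,\hat u)$ *regular* under the following conditions.

$(R_1)$ The functions $\ell,b,k$ are continuous. The functions $\ell,b$ have second-order expansions at $(\hat x(0),\hat x(1))$. The function $k(t,\cdot)$ has one at $\hat x(t)$, with remainder uniform in $t$ and with $\hat k_x(t)$ and $\hat k''(t;y)$ jointly continuous.

$(R_2)$ The function $f$ is measurable in $t$ and continuous in $(x,u)$. There is $c\in L^1$ such that, for a.e. $t$, the map $f(t,\cdot,\hat u(t))$ is $c(t)$-Lipschitz, has a second-order expansion at $\hat x(t)$, and satisfies
$$|f(t,\hat x(t)+y,\hat u(t))-\hat f(t)-\hat f_x(t)y|\le c(t)|y|^2.$$

$(R_3)$ There are a constant $C_0$ and a function $\varrho(t,u)\ge0$ with $\varrho(t,\hat u(t))=0$ such that $C_0\varrho(t,u)$ bounds both $|g(t,\cdot,u)|$ and the Lipschitz constant of $g(t,\cdot,u)$. Moreover,
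$$|g(t,y,u)-g(t,0,u)-g_y(t,0,u)y|\le\varrho(t,u)\,o(|y|)$$
uniformly in $(t,u)\in[0,1]\times U$. Both $\varrho$ and $g_y(\cdot,0,\cdot)$ are measurable in $t$ and continuous in $u$.

Suppose that $\hat u$ is bounded and that the data and their first two state derivatives are continuous, with $f$ defined for all $u\in\mathbb R^m$. Then these conditions hold with

$$\varrho(t,u)=\max_{|y|\le\delta_0}\big(|g|+|g_y|+|g_{yy}|\big)(t,y,u).\tag{3.1}$$

If $f,f_x,f_{xx}$ are also Lipschitz in $u$, one may take $\varrho=|u-\hat u(t)|$.

The distance of a process from $(\hat x,\hat u)$ is

$$\Delta(x,u):=|x(0)-\hat x(0)|+\int_0^1\varrho(t,u(t))\,dt.$$

Give $Y:=\mathbb R\times\mathbb R^r\times\mathscr C([0,1],\mathbb R^\kappa)$ the maximum of the three norms, and set

$$G(x):=\big(\ell(x(0),x(1)),\,b(x(0),x(1)),\,k(\cdot,x(\cdot))\big),\qquad K:=(-\infty,\hat\ell]\times\{0\}\times\mathrm{sel}_C(S).$$

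The *violation function* is $\sigma(x):=\operatorname{dist}(G(x),K)$. On admissible processes it equals $\max\{\ell-\hat\ell,0\}$.

The control enters our conditions through

$$w(t,u):=\big(g(t,0,u),\,g_y(t,0,u),\,\varrho(t,u)\big)\in Z:=\mathbb R^n\times\mathbb R^{n\times n}\times\mathbb R.$$

Components in $Z$ carry the superscripts $(1),(2),(3)$. By $(R_3)$, $|w|\le C_1\varrho$ for a constant $C_1$. For a control $u$, write $w_u:=w(\cdot,u(\cdot))$. Let $\mathcal W$ be the convex hull of those $w_u$ that are integrable. Note that $0\in\mathcal W$.

Every process with $\Delta<\infty$ satisfies

$$\Big|x(t)-\hat x(t)-\big(x(0)-\hat x(0)\big)-\int_0^tw_u^{(1)}ds\Big|\le\int_0^t\big(c+C_0w_u^{(3)}\big)|x-\hat x|\,ds.\tag{3.2}$$

By Gronwall's lemma, an initial state and a control with small $\Delta$ determine a unique trajectory in the tube.

Let $\Phi$ be the fundamental matrix of $\hat f_x$ with $\Phi(0)=I$. Let $y$ solve $\dot y=\hat f_xy+w_u^{(1)}$ with $y(0)=x(0)-\hat x(0)$. Then

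$$(x-\hat x-y)(t)=\Phi(t)\int_0^t\Phi^{-1}(R_1+R_2)\,ds,\tag{3.3}$$

where

$$R_1:=f(\cdot,x,\hat u)-\hat f-\hat f_x(x-\hat x),\qquad R_2:=g(\cdot,x-\hat x,u)-g(\cdot,0,u).$$

Hence, for small $\Delta$,

$$\|x-\hat x\|_\infty\le C\Delta,\qquad\|x-\hat x-y\|_\infty+\|G(x)-\hat G-\hat G'y\|\le C\Delta^2.\tag{3.4}$$

We turn to multipliers. For $\nu=(\lambda,\beta,\mu)\in Y^*$ and a scale with limit $\hat t$, put $L:=\lambda\ell+\beta^Tb$ and

$$q_{\nu,\hat t}(\tau)^T:=\Big[\hat L_{x_1}\Phi(1)+\int_{]\tau,1]}d\mu(s)^T(\hat k_x\Phi)(\hat t(s))\Big]\Phi(\hat t(\tau))^{-1},$$

$$e(\nu)^T:=\hat L_{x_0}+\hat L_{x_1}\Phi(1)+\int_{[0,1]}d\mu^T\,\hat k_x\Phi.$$

We write $q_\nu$ when $\hat t$ is the identity. By Fubini's theorem,

$$\langle\nu,\hat G'y\rangle=e(\nu)\cdot y(0)+\int_0^1q_\nu\cdot(\dot y-\hat f_xy)\,dt.\tag{3.5}$$

Let $\mathcal H(t,x,u,q):=q^Tf(t,x,u)$. For $\omega\in L^\infty([0,1],Z)$, the *defect* of $\nu$ with tilt $\omega$ is

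$$\Psi(\nu,\omega):=\int_0^1\sup_{u\in U}\big[\hat{\mathcal H}(t,q_\nu)-\mathcal H(t,\hat x(t),u,q_\nu)+\omega(t)\cdot w(t,u)\big]dt+\Gamma(\mu|\hat k)$$

if $\lambda\ge0$, and $+\infty$ otherwise. Both summands are nonnegative, and

$$\Psi(\nu,\omega)=\sup_{\bar w\in\mathcal W}\int_0^1\big(\omega\cdot\bar w-q_\nu\cdot\bar w^{(1)}\big)dt+\sup_{z\in K}\langle\nu,z-\hat G\rangle.\tag{3.6}$$

Indeed, take a dense sequence $(u_i)$ in $U$. At each $t$, choose the best of $\hat u(t)$ and those $u_i$ with $i\le l$ and $\varrho(t,u_i)\le l$. Let $l\to\infty$, and use monotone convergence and (2.1). In particular, $\Psi$ is sublinear.

We call $\nu$ a *Pontryagin multiplier* if $e(\nu)=0$ and $\Psi(\nu,0)=0$; the value $\nu=0$ is allowed. With $p(t)=q_\nu(t)-\int_{]t,1]}\hat k_x^Td\mu$, these are the first-order conditions (3.4)–(3.8) of [15]. For such $\nu$ and small $\Delta$, (3.4) and (3.5) give

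$$0\le\int_0^1q_\nu\cdot w_u^{(1)}dt\le\|\nu\|\big(\sigma(x)+C\Delta(x,u)^2\big).\tag{3.7}$$

Composition with a continuous map $\theta:[0,1]\to[0,1]$ acts on $Y$ through the last component. Its adjoint $\nu\mapsto\theta_*\nu$ replaces $\mu$ by its image measure. The multipliers on the stretched time axis form the cone

$$\Lambda(\hat t):=\{\nu\in Y^*\mid\hat t_*\nu\text{ is a Pontryagin multiplier and }\Gamma(\mu|\hat k\circ\hat t)=0\}.$$

LEMMA 3.1. *Let a scale be given, and let $\nu_j\to\nu$ weakly\*.*

*(i) If $\|\omega_j\|_\infty\to0$, $e(t_{j*}\nu_j)\to0$ and $\Psi(t_{j*}\nu_j,\omega_j)\to0$, then $\nu\in\Lambda(\hat t)$.*

*(ii) If $\operatorname{int}S\ne\emptyset$ and the $\nu_j$ are unit vectors of $\Lambda(\hat t)$, then $\nu\in\Lambda(\hat t)$ and $\hat t_*\nu\ne0$.*

*Proof.* The $\nu_j$ are bounded, so $t_{j*}\nu_j\to\hat t_*\nu$ weakly\*. By (3.5), $e(\nu)$ and each expression under the suprema in (3.6) are weakly\* continuous in $\nu$. Hence, in case (i), $\hat t_*\nu$ is a Pontryagin multiplier. For $z\in\mathrm{sel}_C(S)$ we also have
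$$\int(z-\hat k\circ t_j)\cdot d\mu_j\le\Psi(t_{j*}\nu_j,\omega_j)\to0,$$
so $\Gamma(\mu|\hat k\circ\hat t)=0$.

The same continuity shows that $\Lambda(\hat t)$ is weakly\* closed. If $\hat t_*\nu=0$ in case (ii), then $\lambda_j\to0$ and $\beta_j\to0$. By (2.2), also $r_0\|\mu_j\|\le\int(\hat k-z_0)\cdot d(\hat t_*\mu_j)\to0$, a contradiction. □

A *direction* is a pair $D=(a,v)\in\mathbb R^n\times L^1([0,1],Z)$ with $|v|\le C_1v^{(3)}$. Its size is $|D|:=|a|+\int_0^1v^{(3)}d\tau$. In a given scale, its state variation is

$$\xi(\tau):=\Phi(\hat t(\tau))\Big[a+\int_0^\tau\Phi(\hat t(s))^{-1}v^{(1)}(s)\,ds\Big].$$

The direction is *critical* if

$(C_1)$ $\hat\ell_{x_0}\xi(0)+\hat\ell_{x_1}\xi(1)\le0$;

$(C_2)$ $\hat b_{x_0}\xi(0)+\hat b_{x_1}\xi(1)=0$;

$(C_3)$ for each $t$, there is $\tau$ with $\hat t(\tau)=t$ and $\hat k_x(t)\xi(\tau)\in T(\hat k(t)|S)$.

The second variation is

$$\Omega(\nu,D):=\hat L''(\xi(0),\xi(1))+\int_{[0,1]}\hat k''(\hat t;\xi)\cdot d\mu+\int_0^1q_{\nu,\hat t}\cdot\big[\hat f''(\hat t;\xi)\,\hat t'+2v^{(2)}\xi\big]d\tau,$$

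where the product with $\hat t'$ is zero wherever $\hat t'=0$.

For $\pi\in\mathbb R^n$ and a step function $\omega:[0,1]\to Z$, define the *second-order defect*

$$\mathcal R(\nu;\pi,\omega):=\inf\ \liminf_{j\in J}\ \varepsilon_j^{-2}\,\Psi\big(t_{j*}\nu_j,\ \varepsilon_j\,\omega\circ t_j^{-1}\big).$$

The infimum is over all infinite sets $J\subset\mathbb N$ and all sequences $(\nu_j)_{j\in J}$ with $\nu_j\to\nu$ weakly\* and $e(t_{j*}\nu_j)/\varepsilon_j\to\pi$. It is $+\infty$ if there are none. The *extra term* is the conjugate function

$$\mathcal E(\nu,D):=\sup_{\pi,\omega}\Big\{\pi\cdot a+\int_0^1\omega\cdot v\,d\tau-\mathcal R(\nu;\pi,\omega)\Big\}\in[-\infty,\infty].$$

It is convex in $D$, and it involves neither second derivatives nor neighbouring trajectories. Finally, put

$$Q(\nu,D):=\tfrac12\Omega(\nu,D)+\mathcal E(\nu,D).$$

This function depends on the scale and is positively homogeneous in $\nu$.

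THEOREM 3.1. *Let $(\hat x,\hat u)$ be regular and let $\operatorname{int}S\ne\emptyset$. Suppose that, for some $\gamma\in\mathbb R$, every admissible process with sufficiently small $\Delta$ satisfies*

$$\ell(x(0),x(1))\ge\hat\ell+\gamma\,\Delta(x,u)^2.\tag{3.8}$$

*This holds with $\gamma=0$ at a strong local minimum. Then, for every scale and every direction $D$, the cone $\Lambda(\hat t)$ has nonzero elements and*

$$\sup_{\nu\in\Lambda(\hat t),\ \|\nu\|=1}\Big[\tfrac12\Omega(\nu,D)+\mathcal E(\nu,D)-\lambda\gamma|D|^2\Big]\ge0.\tag{3.9}$$

*Proof.* Fix the scale and $D$. We first show that, near $D$, the problem agrees to second order with a convex one. Put $W(\tau):=\int_0^\tau v$ and

$$\zeta(\tau):=\Phi(\hat t(\tau))\int_0^\tau\Phi(\hat t)^{-1}\big[\tfrac12\hat f''(\hat t;\xi)\hat t'+v^{(2)}\xi\big]ds,$$

$$B:=\Big(\hat\ell_{x_1}\zeta(1)+\tfrac12\hat\ell''(\xi(0),\xi(1)),\ \ \hat b_{x_1}\zeta(1)+\tfrac12\hat b''(\xi(0),\xi(1)),\ \ \hat k_x(\hat t)\zeta+\tfrac12\hat k''(\hat t;\xi)\Big).$$

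Then $B\in Y$, and Fubini's theorem gives $\langle\nu,B\rangle=\frac12\Omega(\nu,D)$.

For $(\bar a,\bar w,z)\in\mathbb R^n\times\mathcal W\times K$, let $y$ solve $\dot y=\hat f_xy+\bar w^{(1)}$ with $y(0)=\varepsilon_j\bar a$. Define

$$W_j[\bar w](\tau):=\varepsilon_j^{-1}\int_0^{t_j(\tau)}\bar w\,dt,\qquad d_j(\bar a,\bar w):=|\bar a-a|+\|W_j[\bar w]-W\|_\infty,$$

$$F_j(\bar a,\bar w,z):=\varepsilon_j^{-2}(\hat G+\hat G'y-z)\circ t_j+B.$$

The map $F_j$ is affine and $d_j$ is convex. For fixed $j$, both are Lipschitz with respect to the uniform norm of the primitive of $\bar w$. By (3.5) and (3.6), for every $\nu$ and every step function $\omega$,

$$\begin{aligned}&\inf_{\bar w,z}\Big\{\langle\nu,F_j(\bar a,\bar w,z)\rangle-\int_0^1\omega\cdot dW_j[\bar w]\Big\}\\&\qquad=\langle\nu,B\rangle+\varepsilon_j^{-1}e(t_{j*}\nu)\cdot\bar a-\varepsilon_j^{-2}\Psi\big(t_{j*}\nu,\varepsilon_j\omega\circ t_j^{-1}\big).\end{aligned}\tag{3.10}$$

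PROPOSITION 3.1. *For each $\alpha>0$ there is $\eta>0$ such that the following holds for all large $j$. If $d_j(\bar a,w_u)<\eta$, then the control $u$ has a trajectory $x$ starting at $\hat x(0)+\varepsilon_j\bar a$, and*

$$\big\|\varepsilon_j^{-2}(G(x)-z)\circ t_j-F_j(\bar a,w_u,z)\big\|<\alpha\qquad(z\in K).$$

*Proof.* We have

$$\big|\Delta/\varepsilon_j-|D|\big|\le d_j(\bar a,w_u),\tag{3.11}$$

so the trajectory exists for large $j$. Arguing by contradiction, it suffices to consider processes $(x_j,u_j)$, indexed by a subsequence, with $d_j\to0$, and to prove that

$$\varepsilon_j^{-2}\big(G(x_j)-\hat G-\hat G'y_j\big)\circ t_j\to B.\tag{3.12}$$

The functions $W_j[w_{u_j}]$ have uniformly bounded variation, because $|w|\le C_1\varrho$. Variation of constants and Lemma 2.1 give $y_j\circ t_j/\varepsilon_j\to\xi$ uniformly. By (3.4), the arcs $\xi_j:=(x_j-\hat x)/\varepsilon_j$ therefore satisfy

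$$\xi_j\circ t_j\to\xi\quad\text{uniformly}.\tag{3.13}$$

For all but countably many $t$, the set $\hat t^{-1}(t)$ is a single point, and then $\xi_j(t)\to\xi(\hat t^{-1}(t))$. By $(R_2)$ and dominated convergence, $\varepsilon_j^{-2}R_1\to\frac12\hat f''(\cdot\,;\xi\circ\hat t^{-1})$ in $L^1$. By $(R_3)$, $\varepsilon_j^{-2}R_2-\varepsilon_j^{-1}w_{u_j}^{(2)}\xi_j\to0$ in $L^1$.

Insert these facts in (3.3). Substitute $t=\hat t(s)$ in the limit of the first term, and apply Lemma 2.1 to the second. This gives $\varepsilon_j^{-2}(x_j-\hat x-y_j)\circ t_j\to\zeta$ uniformly. Now (3.12) follows from $(R_1)$ and (3.13). □

PROPOSITION 3.2. *Let $O\subset Y$ be an open ball with centre $\bar y$, and let $\eta>0$. Suppose that, for infinitely many $j$, the ball $O$ misses the set*

$$\mathcal F_j(\eta):=\{F_j(\bar a,\bar w,z)\mid d_j(\bar a,\bar w)<\eta,\ z\in K\}.$$

*Then $Q(\nu,D)>\langle\nu,\bar y\rangle$ for some $\nu\in\Lambda(\hat t)$.*

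*Proof.* On any interval, the oscillation of $W_j[\bar w]$ is at most $C_1$ times the increment of its third component. The same is true of $W$. Hence uniform closeness to $W$ can be tested at finitely many points. Precisely, there are nodes $0<\tau_1<\dots<\tau_p=1$ and $\eta'>0$, independent of $j$, such that $d_j(\bar a,\bar w)<\eta$ whenever the vector

$$P_j(\bar a,\bar w):=\big(\bar a-a,\ (W_j[\bar w]-W)(\tau_1),\dots,(W_j[\bar w]-W)(\tau_p)\big)$$

has norm less than $\eta'$.

For infinitely many $j$, the convex range of $(F_j,P_j)$ thus misses the open convex set $O\times\{|P|<\eta'\}$. Separate the two sets by a functional of norm one. Its finite-dimensional part can be written in terms of a vector $\pi_j$ and a step function $\omega_j$ with nodes $\tau_i$. Let $\alpha'$ be the smaller of $\eta'$ and the radius of $O$. We obtain bounded sequences $\nu_j,\pi_j,\omega_j$ such that

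$$\langle\nu_j,F_j(\bar a,\bar w,z)\rangle-\pi_j\cdot(\bar a-a)-\int_0^1\omega_j\cdot d(W_j[\bar w]-W)\ge\langle\nu_j,\bar y\rangle+\alpha'$$

for all $(\bar a,\bar w,z)$. Since $\bar a$ is arbitrary, (3.10) yields $e(t_{j*}\nu_j)=\varepsilon_j\pi_j$ and

$$\varepsilon_j^{-2}\Psi\big(t_{j*}\nu_j,\varepsilon_j\omega_j\circ t_j^{-1}\big)\le\langle\nu_j,B-\bar y\rangle+\pi_j\cdot a+\int_0^1\omega_j\cdot v\,d\tau-\alpha'.\tag{3.14}$$

Along a subsequence, $\nu_j\to\nu$ weakly\*, $\pi_j\to\pi$, and $\omega_j\to\omega$ uniformly. By Lemma 3.1(i), $\nu\in\Lambda(\hat t)$.

For $\delta>0$, put $\omega^\delta:=\omega-(0,0,\delta)$. Since $|w|\le C_1\varrho$, we have $\omega^\delta\cdot w\le\omega_j\cdot w$ for large $j$. The limit of the right side of (3.14) therefore bounds $\mathcal R(\nu;\pi,\omega^\delta)$. Hence

$$Q(\nu,D)\ge\langle\nu,\bar y\rangle+\alpha'-\delta\int_0^1v^{(3)}d\tau.$$

Taking $\delta$ small finishes the proof. □

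We return to the theorem. Let $S$ contain the closed ball with centre $z_0$ and radius $r_0$. Let $b_0,\dots,b_r$ be the vertices of a simplex in $\mathbb R^r$ that contains the closed ball of radius 2 about the origin. Fix $\alpha>0$, and let $O_i$ be the open ball of radius $\alpha$ with centre

$$\bar y_i:=\Big(\gamma|D|^2-3\alpha,\ \ \alpha b_i,\ \ \frac{4\alpha}{r_0}(z_0-\hat k\circ\hat t)\Big).$$

Take $\eta$ from Proposition 3.1. By (3.11), we may decrease it so that $d_j<\eta$ implies $|\gamma|\,\big|\Delta^2/\varepsilon_j^2-|D|^2\big|<\alpha$. We claim that, for every large $j$, one of the balls $O_i$ misses $\mathcal F_j(\eta)$.

Suppose instead that $F_j(\bar a_i,\bar w_i,\bar z_i)\in O_i$ and $d_j(\bar a_i,\bar w_i)<\eta$ for $i=0,\dots,r$. For $\theta$ in the standard simplex, form the convex combinations $\bar a_\theta,\bar w_\theta,\bar z_\theta$. Apply Lemma 2.2 to the finitely many $w_u$ of which the $\bar w_i$ are combinations. This gives controls $u_\theta$ for which the primitive of $w_{u_\theta}-\bar w_\theta$ is as small as we wish, uniformly in $\theta$.

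Let $x_\theta$ be the trajectory of $u_\theta$ starting at $\hat x(0)+\varepsilon_j\bar a_\theta$. It depends continuously on $\theta$, by Lemma 2.2 and Gronwall's lemma. Proposition 3.1 gives

$$\Big\|\varepsilon_j^{-2}(G(x_\theta)-\bar z_\theta)\circ t_j-\sum_i\theta_i\bar y_i\Big\|<2\alpha.\tag{3.15}$$

The first component of (3.15) shows that

$$\ell(x_\theta(0),x_\theta(1))-\hat\ell<\varepsilon_j^2(\gamma|D|^2-\alpha)<\gamma\,\Delta(x_\theta,u_\theta)^2.$$

The second component shows that the continuous map

$$\sum_i\theta_ib_i\longmapsto\sum_i\theta_ib_i-\frac{b(x_\theta(0),x_\theta(1))}{\alpha\varepsilon_j^2}$$

sends the simplex into itself. By Brouwer's theorem, (1.2) holds for some $\theta$.

For the third component, put $t=t_j(\tau)$, $k^*=k(t,x_\theta(t))$ and $h=4\alpha\varepsilon_j^2/r_0$. Then $k^*=z+h\big(z_0-\hat k(\hat t(\tau))+z'\big)$, with $z\in S$ and $|z'|<r_0/2$. Equivalently,

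$$(1+h)k^*=z+h\big[z_0+z'+k^*-\hat k(\hat t(\tau))\big].$$

For large $j$ we have $|k^*-\hat k(\hat t(\tau))|<r_0/2$, uniformly in $\tau$ and $\theta$. The bracket then lies in $S$, and so does $k^*$. We have found an admissible process that violates (3.8), which proves the claim.

One of the balls is therefore missed for infinitely many $j$. Proposition 3.2 gives $\nu\in\Lambda(\hat t)$ with

$$Q(\nu,D)>\lambda\gamma|D|^2-C\alpha\|\nu\|,\tag{3.16}$$

where $C$ does not depend on $\alpha$. If $\nu\ne0$ for every $\alpha$, then (3.9) follows by homogeneity.

It remains to treat $\nu=0$. First apply (3.16) to the zero direction and a trivial scale. Since $\mathcal R\ge0$, we have $Q(0,0)\le0$, so the multiplier obtained there is nonzero. Thus a Pontryagin multiplier $\nu^0$ of norm one exists.

Now let (3.16) hold for the given $D$ with $\nu=0$. Then there are $\pi,\omega$, a set $J$, and a sequence $\nu_j$ as in the definition of $\mathcal R(0;\pi,\omega)$, such that

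$$\delta:=\pi\cdot a+\int_0^1\omega\cdot v\,d\tau-\lim_{j\in J}\varepsilon_j^{-2}\Psi\big(t_{j*}\nu_j,\varepsilon_j\omega\circ t_j^{-1}\big)>0.$$

Along a subsequence of $J$, the functionals $\nu_j^0:=(t_j^{-1})_*\nu^0$ converge weakly\* to some $\bar\nu$. By Lemma 3.1(i), $\bar\nu\in\Lambda(\hat t)$. Since $\hat t_*\bar\nu=\nu^0$, its norm is one. Use the sequence $\nu_j^0+l\nu_j$ with the pair $(l\pi,l\omega)$. Sublinearity of $\Psi$ gives $\mathcal E(\bar\nu,D)\ge l\delta$ for every $l>0$. So the supremum in (3.9) is $+\infty$. □

The next result shows that the strict form of the condition characterizes quadratic growth. It does not require $S$ to have interior points.

THEOREM 3.2. *For a regular admissible process $(\hat x,\hat u)$, the following statements are equivalent.*

*(a) For every scale and every critical direction with $|D|=1$, there is $\nu\in\Lambda(\hat t)$ such that*
$$\tfrac12\Omega(\nu,D)+\mathcal E(\nu,D)>0.$$

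*(b) There are $\gamma,\delta>0$ such that $\sigma(x)\ge\gamma\Delta(x,u)^2$ for all processes with $\Delta(x,u)<\delta$.*

*(c) For each $R>0$, there are $\gamma,\delta>0$ such that $\sigma(x)\ge\gamma\Delta(x,u)^2$ for all processes with $\|x-\hat x\|_\infty<\delta$ and $\Delta(x,u)\le R$.*

*If $\sup_{u\in U}\varrho(\cdot,u)$ is integrable, the restriction $\Delta\le R$ can be dropped. In that case (a) implies that $(\hat x,\hat u)$ is a strong local minimum with quadratic growth.*

Statement (a) allows $\nu=0$. If a nonzero Pontryagin multiplier exists, the last step of the preceding proof shows that $\nu$ can be taken nonzero.

*Proof.* We need two more facts. The notation is that of the preceding proof.

PROPOSITION 3.3. *If $d_j(\bar a_j,\bar w_j)\to0$ and $F_j(\bar a_j,\bar w_j,z_j)\to\bar y$ in $Y$, then $Q(\nu,D)\le\langle\nu,\bar y\rangle$ for every $\nu\in\Lambda(\hat t)$.*

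*Proof.* Take $\pi,\omega$ and any sequence $\nu_j$ allowed in the definition of $\mathcal R(\nu;\pi,\omega)$. Apply (3.10) with $\nu_j$ and $\bar a_j$, and bound the infimum by its value at $(\bar w_j,z_j)$. In the limit,

$$\langle\nu,B\rangle+\pi\cdot a-\mathcal R(\nu;\pi,\omega)\le\langle\nu,\bar y\rangle-\int_0^1\omega\cdot v\,d\tau.$$

Rearrange and take the supremum over $(\pi,\omega)$. □

PROPOSITION 3.4. *Let $(x_j,u_j)$ be processes with $0<\varepsilon_j:=\Delta(x_j,u_j)\to0$ and $\sigma(x_j)=O(\varepsilon_j^2)$. Put $a_j:=(x_j(0)-\hat x(0))/\varepsilon_j$. After passing to a subsequence, there are a scale $(\varepsilon_j,t_j)$ and a critical direction $D$ with $|D|=1$ and $d_j(a_j,w_{u_j})\to0$.*

*Proof.* Let $t_j$ be the inverse of the map

$$t\longmapsto\Big(t+\varepsilon_j^{-1}\int_0^tw_{u_j}^{(3)}ds\Big)\Big/\Big(1+\varepsilon_j^{-1}\int_0^1w_{u_j}^{(3)}ds\Big).$$

The denominator is at most 2. Thus $t_j$ and the third component of $W_j[w_{u_j}]$ are 2-Lipschitz, and $W_j[w_{u_j}]$ is $2C_1$-Lipschitz.

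By the Arzelà–Ascoli theorem, we may assume that $a_j\to a$ and that $t_j\to\hat t$ and $W_j[w_{u_j}]\to W$ uniformly. Then $D:=(a,W')$ is a direction, and $|D|=1$ by (3.11).

By $(R_1)$, the point $\hat G+\hat G'(x_j-\hat x)$ lies within $O(\varepsilon_j^2)$ of $K$. Together with (3.13), this gives $(C_1)$ and $(C_2)$. It also gives $(C_3)$, with $\tau$ any cluster point of $t_j^{-1}(t)$. □

*(a) implies (b).* If (b) fails, there are processes with $0<\varepsilon_j=\Delta(x_j,u_j)\to0$ and points $z_j\in K$ with $\|G(x_j)-z_j\|=o(\varepsilon_j^2)$. Take the scale and direction of Proposition 3.4. By Proposition 3.1, $F_j(a_j,w_{u_j},z_j)\to0$. Proposition 3.3 gives $Q(\nu,D)\le0$ on $\Lambda(\hat t)$, contrary to (a).

*(b) implies (a).* Let $|D|=1$ and $\alpha=\gamma/8$. Take $\eta<1/2$ from Proposition 3.1. Suppose that $d_j(\bar a,\bar w)<\eta$ and $\|F_j(\bar a,\bar w,z)\|<\alpha$. By Lemma 2.2, both inequalities persist with some $w_u$ in place of $\bar w$. For large $j$, the corresponding process satisfies
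$$\sigma(x)<2\alpha\varepsilon_j^2=\gamma\varepsilon_j^2/4,\qquad\varepsilon_j/2<\Delta(x,u)<3\varepsilon_j/2.$$
This contradicts (b). Hence Proposition 3.2 applies with $\bar y=0$, and it gives (a).

*(b) implies (c).* It suffices to show that $\|x_j-\hat x\|_\infty\to0$ and $\Delta(x_j,u_j)\le R$ force $\Delta(x_j,u_j)\to0$. Otherwise, $\int_0^1w_{u_j}^{(3)}dt\to\rho>0$ along a subsequence. By (3.2), the primitives of $w_{u_j}^{(1)}$ tend uniformly to zero.

Fix a small $\theta>0$. Lemma 2.2, applied to $w_{u_j}$ and $w_{\hat u}=0$, gives controls $\tilde u_j$ for which the primitives of $w_{\tilde u_j}-\theta w_{u_j}$ tend uniformly to zero. Let $\tilde x_j$ be their trajectories starting at $\hat x(0)$. By (3.2) and Gronwall's lemma, $\tilde x_j\to\hat x$ uniformly. So $\sigma(\tilde x_j)\to0$, while $\Delta(\tilde x_j,\tilde u_j)\to\theta\rho\in(0,\delta)$. This contradicts (b).

Finally, (c) implies (b) by (3.4). □

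By (3.7), statement (b) also gives growth with respect to the integrated increment of the Hamiltonian. In particular, it gives growth in $\|u-\hat u\|_2^2$ when the Hamiltonian of some Pontryagin multiplier grows uniformly quadratically in $u$.

On the other hand, the last part of the proof shows that (b) fails if $\mathcal W$ contains some $\bar w\ne0$ with $\bar w^{(1)}=0$. This is what happens on singular arcs of control-affine systems.

The process $(\hat x,\hat u)$ is called *normal* if zero is the only Pontryagin multiplier with $\lambda=0$.

THEOREM 3.3. *Let $(\hat x,\hat u)$ be regular and normal, and let $\operatorname{int}S\ne\emptyset$. Then*

$$\liminf_{\substack{(x,u)\text{ admissible}\\0<\Delta(x,u)\to0}}\frac{\ell(x(0),x(1))-\hat\ell}{\Delta(x,u)^2}=\inf\ \sup_{\nu\in\Lambda(\hat t),\ \lambda=1}Q(\nu,D),$$

*where the infimum is over all scales and all critical directions with $|D|=1$. In particular, statement (a) of Theorem 3.2 holds if and only if the cost grows quadratically in $\Delta$ on the admissible processes with small $\Delta$.*

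*Proof.* Denote the left side by $\gamma_*$. It is $+\infty$ if no such processes exist.

Let $\gamma<\gamma_*$, and fix a scale and a direction with $|D|=1$. Then (3.8) holds. By Lemma 3.1(ii) and normality, $\lambda$ is bounded away from zero on the unit vectors of $\Lambda(\hat t)$. Dividing by $\lambda$ in (3.9), we see that the supremum over $\lambda=1$ is at least $\gamma$.

Let $\gamma>\gamma_*$. There are admissible processes with $0<\varepsilon_j=\Delta(x_j,u_j)\to0$ and
$$z_j:=G(x_j)-\varepsilon_j^2(\gamma,0,0)\in K.$$
Propositions 3.4, 3.1 and 3.3 give a scale and a critical direction of size one with $Q(\nu,D)\le\lambda\gamma$ on $\Lambda(\hat t)$.

This proves the formula. The last assertion follows from it and from Theorem 3.2. □

Under a Legendre-type condition, one explicit family of time transformations suffices. For a Pontryagin multiplier $\nu$ and $\rho>0$, put

$$\psi(t,\rho):=\sup_{u\in U}\big[\rho\,\varrho(t,u)-q_\nu(t)\cdot g(t,0,u)\big].$$

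PROPOSITION 3.5. *Suppose that, for some Pontryagin multiplier, $\int_0^1\psi(t,\rho)dt\le M\rho^2$ for $0<\rho\le\rho_0$. Define*

$$h_\varepsilon(t):=1+\varepsilon^{-2}\sum_{1\le l\le\rho_0/\varepsilon}l^{-4}\psi(t,l\varepsilon),$$

*and let $t^\varepsilon$ be the inverse of $t\mapsto\int_0^th_\varepsilon\big/\int_0^1h_\varepsilon$. Then Theorems 3.2 and 3.3 remain true when only scales with $t_j=t^{\varepsilon_j}$ are used.*

*Proof.* We need only prove Proposition 3.4 with this choice of $t_j$. Since $h_\varepsilon\ge1$ and $\int_0^1h_\varepsilon\le1+2M$, the $t_j$ are uniformly Lipschitz.

The functions $q_\nu\cdot w_{u_j}^{(1)}$ are nonnegative. By (3.7), their integrals are at most $M'\varepsilon_j^2$ for a constant $M'$. Let $I$ be a finite union of intervals, and let $l$ be an integer with $1\le l\le\rho_0/\varepsilon_j$. Then

$$\frac1{\varepsilon_j}\int_{t_j(I)}w_{u_j}^{(3)}dt\le\frac1{l\varepsilon_j^2}\int_{t_j(I)}\big[q_\nu\cdot w_{u_j}^{(1)}+\psi(t,l\varepsilon_j)\big]dt\le\frac{M'}l+(1+2M)\,l^3\operatorname{meas}I.$$

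Thus the $W_j[w_{u_j}]$ are equicontinuous, and their limits are absolutely continuous. The rest of the proof of Proposition 3.4 is unchanged. □

The hypothesis holds, for instance, if $\varrho$ is bounded and
$$q_\nu(t)\cdot g(t,0,u)\ge\gamma\,\varrho\,\min\{\varrho,\operatorname{dist}(t,\Theta)\}$$
for some $\gamma>0$ and a finite set $\Theta$ of switching times. Indeed, then $\psi\le\rho^2/(4\gamma)+(\sup\varrho)\,(\rho-\gamma\operatorname{dist}(t,\Theta))_+$.

## 4. Consequences and Examples

Proposition 3.3 turns any second-order variation into an upper bound for $\mathcal E$. Fix a trivial scale and a direction $D$.

Let $V$ be the set of second-order admissible variations of $\mathrm{sel}_C(S)$ at $\hat k$ in the direction $\hat k_x\xi$. It consists of the continuous functions $\phi$ such that $\hat k+\varepsilon\hat k_x\xi+\varepsilon^2\tilde\phi\in\mathrm{sel}_C(S)$ for all small $\varepsilon>0$ and all $\tilde\phi$ near $\phi$. If $V\ne\emptyset$, then $\delta^*(\mu|V)$ equals the integral of $\overline{\mathrm{co}}\,\mathbb E$ that forms the extra term of [15]; see [15, Theorem 2.4].

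Let $\mathcal Z$ be the set of $h\in L^1$ for which there are $\bar w_j\in\mathcal W$ with

$$\bar w_j/\varepsilon_j\to v\quad\text{and}\quad\big(\bar w_j^{(1)}-\varepsilon_jv^{(1)}\big)/\varepsilon_j^2\to h\qquad\text{in }L^1.$$

COROLLARY 4.1. *Let $(\hat x,\hat u)$ be a regular strong local minimum, and let $\operatorname{int}S\ne\emptyset$. Suppose that $D$ satisfies $(C_1)$ and $(C_2)$, and that $V$ and $\mathcal Z$ are nonempty. Then some nonzero Pontryagin multiplier satisfies*

$$\tfrac12\Omega(\nu,D)+\inf_{h\in\mathcal Z}\int_0^1q_\nu\cdot h\,dt\ge\delta^*(\mu|V).\tag{4.1}$$

*Proof.* Take $\phi\in V$ and $h\in\mathcal Z$. Apply Proposition 3.3 with $\bar a_j=a$, the corresponding $\bar w_j$, and
$$z_j=\hat G+\varepsilon_j\hat G'\xi+\varepsilon_j^2(0,0,\phi),$$
which lies in $K$ for large $j$. Using (3.5) and taking the infimum over $(h,\phi)$, we get

$$\mathcal E(\nu,D)\le\inf_{h\in\mathcal Z}\int_0^1q_\nu\cdot h\,dt-\delta^*(\mu|V).$$

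The right side is weakly\* upper semicontinuous in $\nu$, and $\Omega(\cdot,D)$ is weakly\* continuous. So a weak\* limit of a maximizing subsequence in (3.9) satisfies (4.1). It is nonzero by Lemma 3.1(ii). □

To recover [15, Theorem 3.1], suppose that $\hat u$ is bounded. Suppose also that the data have two continuous derivatives with respect to $(t,x)$ on a neighbourhood of the graph of $\hat x$. Regard $(t,x)$ as the state and $(u_0,u)\in[\frac12,\frac32]\times U$ as the control. Use the dynamics $(u_0,u_0f(t,x,u))$, and add the conditions $t(0)=0$ and $t(1)=1$. Admissible processes of this problem are reparametrizations of those of $(\mathcal P)$, so $(1,\hat u)$ gives a strong local minimum.

Use (3.1) for $\varrho$, and let $(\delta\theta,\delta x)$ be a critical pair in the sense of [15]. The controls $(1+\varepsilon_j\dot{\delta\theta},\hat u)$ have $w=\varepsilon_jv$, with $v$ independent of $j$. For $a=(0,\delta x(0))$ we obtain $\xi=(\delta\theta,\delta x)$ and $0\in\mathcal Z$. Condition $(C_5)$ of [15] says that $V\ne\emptyset$. Then (4.1) yields the second-order inequality (3.9) of [15], with second derivatives taken in $(t,x)$.

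The resulting $(\lambda,\beta,\mu)$ is a Pontryagin multiplier for $(\mathcal P)$, and it is nonzero. Indeed, minimization over $u_0$ shows that the costate of $t$ equals $-q_\nu\cdot\hat f$. If $(\lambda,\beta,\mu)$ vanished, so would this costate and the multipliers of the two added conditions.

EXAMPLE 4.1. Let $U=[-1,1]$ and $\vartheta>0$. Minimize $x_5(1)-x_1(0)-\vartheta x_3(0)^2$ subject to

$$\dot x=(0,0,0,2u^3,\tfrac32u^4),\qquad x_4(0)-x_2(0)=0,\quad x_4(1)=0,\quad x_5(0)=0,$$

$$x_1+tx_2+t^2x_3-t^4\le0,\qquad-x_3\le0.$$

Take $(\hat x,\hat u)=(0,0)$ and $\varrho=|u|^3$. A finite defect requires $\mu=(\mu_1,\mu_2)\ge0$. With $M_i:=\int t^id\mu_1$, we have

$$e(\nu)=\big(M_0-\lambda,\ M_1-\beta_1,\ M_2-\|\mu_2\|,\ \beta_1+\beta_2,\ \lambda+\beta_3\big),$$

$$\Psi(\nu,0)=M_4+\max_{|u|\le1}\big(-2\beta_2u^3-\tfrac32\lambda u^4\big).$$

The Pontryagin multipliers are therefore the nonnegative multiples of a single $\nu^0$. It has $\lambda=1$, $\beta=(0,0,-1)$ and $\mu_2=0$, and $\mu_1$ is the unit mass at $0$.

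Let $D_0$ be the direction with $a=(0,0,1,0,0)$ and $v=0$. Then $\frac12\Omega(\nu^0,D_0)=-\vartheta$. We claim that, in every trivial scale,

$$\mathcal E(\nu^0,D_0)=\tfrac16.\tag{4.2}$$

For the lower bound, move the mass to $s_j=\sqrt{\varepsilon_j/3}$ and take $\beta=(s_j,-s_j,-1)$. Then $\pi=(0,0,\frac13,0,0)$ and $\Psi=s_j^4+\frac12s_j^4=\varepsilon_j^2/6$. Hence $\mathcal E\ge\frac13-\frac16$.

For the upper bound, take any sequence in the definition of $\mathcal R(\nu^0;\pi,\omega)$ whose defect is $O(\varepsilon_j^2)$. Then $M_4=O(\varepsilon_j^2)$, so $M_1=O(\varepsilon_j^{1/2})$. Also $\beta_2=-M_1+O(\varepsilon_j)$. Choose $u=-\beta_2$ in the supremum defining $\Psi$. The arithmetic-geometric mean inequality and Hölder's inequality give

$$\Psi+o(\varepsilon_j^2)\ \ge\ M_4+\tfrac12M_1^4\ \ge\ \tfrac32M_4^{2/3}M_1^{4/3}\ \ge\ \tfrac32M_2^2.$$

The third component of $e$ is at most $M_2$. Thus $\mathcal E\le\max_p(p-\frac32p^2)=\frac16$, which proves (4.2).

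By Theorem 3.1, the process is not a strong local minimum when $\vartheta>1/6$. This can be confirmed directly. Take $u\equiv s>0$, $x_1=0$, $x_2=-2s^3$ and $x_3=3s^2$. The first state constraint becomes $-t(t-s)^2(t+2s)\le0$, and the cost is $(\frac32-9\vartheta)s^4$.

For $\vartheta<1/6$, statement (a) of Theorem 3.2 holds. In an arbitrary scale, transport the multipliers by $t_j^{-1}$ and take a weak\* limit along a subsequence. If $v\ne0$, use $\nu^0$ with the tilts $\omega=(0,0,l)$. Their defect is $O(\varepsilon_j^4)$, so $\mathcal E=+\infty$. If $v=0$, the only critical direction of size one is $D_0$, and the lower bound above gives $Q\ge\frac16-\vartheta$. So the process is a strong local minimum with quadratic growth.

In contrast, the condition of [15] holds for all $\vartheta\le1/4$. Its critical pairs have $\delta x=(0,0,a_3,0,0)$ with $a_3\ge0$, and the variation of the first constraint is $a_3t^2+O(t^4)$. Evaluating the definition of $V$ at $t^2=\varepsilon a_3/2$ shows that $\phi_1(0)\le-a_3^2/4$ for every $\phi\in V$. The required inequality $-\vartheta a_3^2\ge\delta^*(\mu|V)$ follows.

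More generally, let $\vartheta\le1/4$, and consider any admissible family with $x(0)=\varepsilon a+O(\varepsilon^2)$. If $a_2\ne0$, the cost is positive for small $\varepsilon$, because $x_1\le0$ and $x_5(1)\ge\frac32|x_2/2|^{4/3}$. If $a_2=0$, the constraint at $t=\sqrt{x_3/2}$ gives $-x_1\ge x_3^2/4-o(\varepsilon^2)$. So no such family lowers the cost at order $\varepsilon^2$.

Finally, replace $U$ by $\{0\}$. This leaves $S$, $\hat k$, $\hat k_x\xi$, $\mu$ and $\Omega$ unchanged, but it forces $x_2=0$ and moves the threshold for optimality to $1/4$. Hence no extra term depending only on $S$, $\hat k$, $\hat k_x\xi$ and $\mu$ can be exact.

REMARK 4.1. Remove $u,x_4,x_5$ and the endpoint conditions from Example 4.1, and put $\frac32|x_2(0)/2|^{4/3}$ in the cost in place of $x_5(1)$. For $0<\vartheta<1/6$, the origin is still a local minimum, as one sees by using constant controls in the example. The cost is continuously differentiable and twice directionally differentiable along $D_0$.

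Now $e=O(\varepsilon_j)$ forces $M_1=O(\varepsilon_j)$. A defect of order $\varepsilon_j^2$ then gives $M_2\le M_1^{2/3}M_4^{1/3}=o(\varepsilon_j)$. Hence $\mathcal E\le0$, and (3.9) fails. So the expansions in $(R_1)$ cannot be replaced by second derivatives along the given direction.

EXAMPLE 4.2. Nontrivial scales cannot be omitted from Theorem 3.2. Let $U=\{(0,0),(1,0),(0,1)\}$, with no state constraint. Minimize $x_2(1)$ subject to

$$\dot x_1=u_1,\qquad\dot x_2=t(u_1+u_2)-3x_1u_2,\qquad x(0)=0.$$

Take $(\hat x,\hat u)=(0,0)$, $\varrho=u_1+u_2$, and the Pontryagin multiplier with $\lambda=1$. In a trivial scale, the tilt $\omega=(0,0,l\chi_{[\delta,1]})$ has zero defect for large $j$, for any $l,\delta>0$. So $\mathcal E=+\infty$ for every nonzero critical direction. Yet the control equal to $(1,0)$ on $[0,\varepsilon]$, to $(0,1)$ on $]\varepsilon,2\varepsilon]$, and to zero afterwards has cost $-\varepsilon^2$.
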